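# Replicable Conformal Calibration for Any Set of Levels with an Untrusted Pilot

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated model is often released with a menu of coverage levels, and two laboratories agree only if their thresholds coincide at every level. Existing rules round one cutoff with the help of a public sample, and their distribution-free agreement guarantees need that sample to be representative. We ask for more. Thresholds must be valid, both marginally and with high probability, and identical with probability $1-\rho$, whatever the public sample is. They must over-cover by at most $\varepsilon$, with high probability, when it is representative. We determine up to constants how many calibration points this takes when a seed is shared. The result holds for small $\varepsilon$ and $\rho$, every public sample size $m\gtrsim\varepsilon^{-1}\log(1/\varepsilon)$, and every menu that contains a level bounded away from $0$ and $1$. The answer is $W^3/(\rho\varepsilon)^2$, where $W$ is an explicit multiscale weight of the menu at resolution $m\varepsilon^2$. Menus of upper box dimension below one cost only a constant factor more than one level. Trusting the public sample saves at most a constant factor until $m$ is of order $\varepsilon^{-2}$, and without trust no amount of public data removes the factor $\rho^{-2}$. Finally, for $k$ evenly spaced levels with $km\varepsilon^2$ small, every rule that rounds each cutoff separately pays a factor $k^2$, while the optimum is $\log^3k$. Our rule is not computationally efficient, and it deploys the full label set when the public sample fails an audit.

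## 1 Introduction

Independent split-conformal calibrations of one model yield different thresholds. Papamichalis et al. (2026) make them agree by rounding upward onto a randomly shifted grid. Anonymous (2026), the source of our question, places the grid using a *pilot*, a public sample of $m$ scores. That paper proves a cost of order $1/(\rho\varepsilon)^2$ calibration points when only a seed is shared, and shows that a large representative pilot replaces $\rho^{-2}$ by $\log(1/\rho)$. It treats one coverage level and leaves lower bounds with a pilot open. Its agreement certificates also assume that the pilot and the analysts have the same population.

We ask how far these results can be improved when the analysts must agree on a whole *menu* $\Lambda\subseteq(0,1)$ of levels and do not trust the pilot. A bad pilot may make the sets large, but it may damage neither validity nor agreement. The answer, summarized in Table 1, is governed by the *weight*

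$$W_J(\Lambda):=\max_{\nu}\sum_{I:\ |I|\ge 2^{-J}}|I|^{1/3}\,\nu(I)^{2/3},\qquad 2^{-J}\approx\min\{1,m\varepsilon^2\},$$

where $I$ runs over dyadic intervals and $\nu$ over probability measures on $\Lambda$.

**Table 1: Calibration points per analyst, in units of $1/(\rho\varepsilon)^2$.** All rows assume small $\varepsilon$ and $\rho$, a pilot size $m\ge C\varepsilon^{-1}\log(1/\varepsilon)$, and a level in $[\alpha_0,1-\alpha_0]$. Constants may depend on $\alpha_0$.

| Rules | Menu | Pilot size | Cost |
|---|---|---|---|
| Level by level, trusting | $k\ge2$ evenly spaced | $m\varepsilon^2\le c/k$ | $\Omega(k^2)$ |
| Robust | $k\ge2$ evenly spaced | $m\varepsilon^2\le c/k$ | $\Theta(\log^3k)$ |
| Robust | any | any | $\Theta(W_J^3)$ |
| Trusting | any | $m\varepsilon^2\le c$ | $\Theta(W_J^3)$ |
| Robust | any | $m\varepsilon^2\ge1$ | $\Theta(1)$ |
| Trusting | any | $m\varepsilon^2\ge C\log(1/\rho)$ | $O(\rho^2\log(1/\rho))$ |

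- *Separate rounding is expensive.* When the pilot cannot resolve the spacing of $k$ levels, no choice of grids, anchors or correlated offsets avoids a factor $k^2$ (Theorem 1).
- *A certificate for every pilot.* Algorithm 1 audits the pilot and then rounds the whole calibration curve at once. Its thresholds dominate the local cutoffs, and its agreement guarantee holds for each fixed pilot (Theorem 2).
- *Lower bounds with a pilot.* No threshold rule improves on it by more than a constant factor (Theorem 4). For $m\varepsilon^2\le c$ this holds even for rules that trust the pilot and know that the score density lies in $[\frac12,\frac32]$ (Theorem 3).

**Related work.** Replicability is due to Impagliazzo et al. (2022), and Hopkins et al. (2024) relate it to isoperimetry. Hopkins et al. (2025) bound the shared and private sample sizes of PAC learning up to logarithmic factors, building on Alon et al. (2019). Those bounds do not resolve the factor $W_J^3$, which is at most polylogarithmic.

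Our algorithm combines the tree decomposition of private counting (Dwork et al., 2010; Chan et al., 2011) with correlated sampling (Holenstein, 2007) from the cosine-squared kernel used for foams by Kindler et al. (2008). The closest lower bound is that of Bairaktari et al. (2026), who prove that private prefix sums have maximum error of order $\log^{3/2}$ of the stream length; see also Harrison & Leeman (2026). The cube of a logarithm for evenly spaced levels is the counterpart of their exponent. We take from them the idea of accumulating the range of the error along a tree and pairing alternate grandchildren. We add a weighted form that is tight for every menu, and an integration by parts in the style of van Trees (Gill & Levit, 1995) that gives the dependence on $\rho$ and on the pilot.

## 2 Preliminaries

**Split conformal.** The score $s$ is fixed and has a continuous distribution function $F$. A threshold $\tau\in[-\infty,\infty]$ deploys $\{y:s(x,y)\le\tau\}$, whose coverage is $F(\tau)$. We index levels by $p=1-\alpha$. An analyst with $n$ i.i.d. scores and empirical distribution function $\widehat F$ has the local cutoff $\widetilde\tau(p)$, the order statistic of rank $\lceil p(n+1)\rceil$, or $+\infty$ if that rank exceeds $n$. It satisfies $\mathbb EF(\widetilde\tau(p))\ge p$ (Vovk et al., 2005).

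**Rules.** A rule measurably maps an analyst's scores, a pilot $Z\in\mathbb R^m$ and a shared seed $r$ to thresholds $\tau=(\tau(p))_{p\in\Lambda}$. The pilot, the seed and the samples of analysts $A$ and $B$ are independent, and the seed's law does not depend on $F$. A *mismatch* means that $\tau_A(p)\ne\tau_B(p)$ for some $p\in\Lambda$. The pilot is *representative* if it is i.i.d. from $F$. For infinite menus, a statement about all levels is required to hold on a measurable event of the stated probability.

**Definition 1 (Robust and trusting rules).** A rule is *$(\rho,\varepsilon)$-robust* if the following hold for every continuous $F$.

- **(V)** For every pilot value $z$, we have $\mathbb E[F(\tau(p))\mid z,r]\ge p$ for all $p\in\Lambda$ and all $r$, and $\mathbb P\{F(\tau(p))\ge p\ \forall p\in\Lambda\mid z\}\ge0.9$.
- **(I)** For every pilot value $z$, the mismatch probability is at most $\rho$.
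- **(E)** With a representative pilot, $\mathbb P\{F(\tau(p))\le p+\varepsilon\ \forall p\in\Lambda\}\ge0.9$.

A rule is *$(\rho,\varepsilon)$-trusting* if, for every $F$ on $[0,1]$ with density in $[\frac12,\frac32]$, and on average over a representative pilot, its mismatch probability is at most $\rho$ and
$$\mathbb P\{|F(\tau(p))-p|\le\varepsilon\ \forall p\in\Lambda\}\ge0.8.$$

The first half of (V) is the local validity of Anonymous (2026). Every robust rule is trusting.

**Resolution and weight.** Put
$$h:=\max\{\varepsilon,m\varepsilon^2\},\qquad J:=\max\{0,\lfloor\log_2(1/h)\rfloor\}.$$
Let $\mathcal D_j$ be the partition of $[0,1]$ into $2^j$ intervals of equal length, closed on the left, with the last one closed. For nonempty $\Lambda\subseteq[0,1]$ and an integer $d\ge0$, define
$$T_j(\nu):=\sum_{I\in\mathcal D_j}|I|^{1/3}\nu(I)^{2/3},\qquad W_d(\Lambda):=\max_\nu\sum_{j=0}^dT_j(\nu).$$
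The maximum is over finitely supported probability measures on $\Lambda$. Let $\mathcal T_d(\Lambda)$ be the tree of dyadic intervals of depth at most $d$ that meet $\Lambda$.

**Lemma 1 (The weight of a menu).**

(i) *$T_j(\nu)$ is nonincreasing in $j$. For $d'\le d$, we have $1\le W_{d'}\le W_d\le\frac{d+1}{d'+1}W_{d'}$. In particular $W_d\le d+1$.*

(ii) *If each point of $\Lambda'$ is within $2^{-d}$ of a point of $\Lambda$, then $W_d(\Lambda')\le3W_d(\Lambda)$.*

(iii) *There are numbers $\hat a_I>0$, for $I\in\mathcal T_d(\Lambda)$, that sum to at most $1$ along every path from the root and satisfy $\sum_I|I|/\hat a_I^2=W_d(\Lambda)^3$.*

*(Proof: Appendix A.)*

The proof computes $W_d$ and the $\hat a_I$ in two passes over the tree.

## 3 Limits of rounding level by level

Call a rule *level by level* if $\tau(p)=g_p(\widetilde\tau(p),Z,r)$ for measurable functions $g_p$. Seeded rounding, the centred grid and the pilot floor of Anonymous (2026) have this form when applied at each level. Let
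$$\Lambda_k:=\Big\{\tfrac14+\tfrac{i-1/2}{2k}:1\le i\le k\Big\}.$$

**Theorem 1 (Quadratic cost of separate rounding).** *There is an absolute $c>0$ such that, if $\rho\le c$ and $kh\le c$, every $(\rho,\varepsilon)$-trusting level-by-level rule for $\Lambda_k$ has $n\ge ck^2/(\rho\varepsilon)^2$. (Proof: Appendix B.)*

The population can shift each cutoff independently by an amount that the pilot cannot estimate. Each level then gives an independent chance of disagreement, however the grids are aligned.

## 4 Rounding the whole curve with an untrusted pilot

Let $M$ be the largest power of two with $M\le m+1$. Sort the first $M-1$ pilot scores, and set $z_{(0)}=-\infty$ and $z_{(M)}=+\infty$. For $u\in[0,1]$ put
$$Q(u):=z_{(\lceil uM\rceil)},\qquad H(u):=F(Q(u)),\qquad\widehat H(u):=\widehat F(Q(u)).$$
Thus $\widehat H$ is the analyst's calibration curve in the pilot's units.

For a function $g$ and a dyadic interval $I$, let $g[I]$ be the increment of $g$ between the endpoints of $I$. Let $x_I(g)$ be the value of $g$ at the midpoint minus its average at the endpoints, and let $\Delta_I$ be the tent of height one on $I$. If $g(0)=0$ and $g(1)=1$, the linear interpolant of $g$ at the multiples of $2^{-K}$ is
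$$\Pi_Kg(u)=u+\sum_{j<K}\sum_{I\in\mathcal D_j}x_I(g)\Delta_I(u).\tag{1}$$

With $K_0$ a large absolute integer, the public parameters are
$$\eta:=\varepsilon/10,\qquad K:=\min\{\log_2M,\,2J+K_0\},\qquad\Lambda^+:=\{u\in[0,1]:\operatorname{dist}(u,\Lambda)\le3\sqrt\varepsilon\},$$
$$\mathcal T:=\mathcal T_{K-1}(\Lambda^+),\qquad W:=W_{K-1}(\Lambda^+),\qquad a_I:=\eta\max\{\hat a_I,1/K\},$$
where the $\hat a_I$ come from Lemma 1(iii) for $\mathcal T$. Write $\kappa_a$ for the density $a^{-1}\cos^2(\pi t/(2a))$ on $[-a,a]$.

---

**Algorithm 1** Audit the pilot, then round the curve

**Require:** From the seed, independently: $U\sim\mathrm{Unif}[1,2]$, and i.i.d. pairs $(Y_i,V_i)$ uniform on $[-1,1]^{\mathcal T}\times[0,\prod_Ia_I^{-1}]$.

1. Compute
$$R_1:=\frac{\|\widehat H-\Pi_K\widehat H\|_\infty}{\eta},\qquad R_2:=\frac{\|\widehat H-\mathrm{id}\|_\infty}{\sqrt\varepsilon},\qquad R_3:=\frac{\eta^2}{25W^3}\sum_{I\in\mathcal T}\frac{\widehat H[I]}{a_I^2}.$$
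If $R:=\max\{R_1,R_2,R_3\}>U$, reject the pilot and deploy $\tau\equiv+\infty$.
2. Let $x:=(x_I(\widehat H))_{I\in\mathcal T}$ and $q_x(y):=\prod_I\kappa_{a_I}(y_I-x_I)$. Set $y:=Y_i$ for the first $i$ with $V_i<q_x(Y_i)$. On the null event that there is none, reject.
3. Put $\widetilde H(u):=u+\sum_{I\in\mathcal T}y_I\Delta_I(u)$. Let $u(p):=\min\{u\in\Lambda^+:\widetilde H(u)\ge p+5\eta\}$, or $1$ if this set is empty.
4. Deploy $\tau(p):=Q(u(p))$ for all $p\in\Lambda$.

---

**Theorem 2 (A certificate for every pilot).** *There are absolute constants $\varepsilon_0,C>0$ such that the following hold for every nonempty menu, $\varepsilon\le\varepsilon_0$, $m\ge C\varepsilon^{-1}\log(1/\varepsilon)$, $n\ge C\varepsilon^{-2}$ and continuous $F$.*

(i) *For every pilot and seed, $\tau(p)$ is nondecreasing in $p$ and $\tau(p)\ge\widetilde\tau(p)$. Requirement (V) holds.*

(ii) *For every pilot, the mismatch probability is at most $210\,W^{3/2}/(\varepsilon\sqrt n)$. Moreover $W\le CW_J(\Lambda)$.*

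(iii) *Requirement (E) holds.*

*(Proof: Appendix C.)*

**Why the weight appears.** The coefficient $x_I$ has sampling variance of order $|I|/n$. Blurring it by $a_I$ contributes about $|I|/(na_I^2)$ to the squared mismatch probability, and adds up to $a_I$ to the error at each level in $I$. Lemma 1(iii) balances these two costs. On an interval of length $\ell$, a representative pilot errs by about $\sqrt{\ell/m}$. Scales well below $m\varepsilon^2$ therefore need no local data, and the audit checks that they can be dropped.

## 5 Lower bounds with a public pilot

From now on $\Lambda$ contains a level $p_0\in[\alpha_0,1-\alpha_0]$, where $0<\alpha_0\le\frac12$.

**Theorem 3 (Lower bound for trusting rules).** *There is $c=c(\alpha_0)>0$ such that, if $m\ge0$, $h\le c$ and $\rho\le0.1$, every $(\rho,\varepsilon)$-trusting rule for $\Lambda$ has*
$$n\ge c\,W_J(\Lambda)^3/(\rho\varepsilon)^2.$$
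*(Proof: Appendix D.)*

**Proposition 1 (Lower bound for every pilot size).** *If $\varepsilon\le\alpha_0/8$, then for every $m$, every $(\rho,\varepsilon)$-robust rule has $n\ge\alpha_0/(8\rho\varepsilon)^2$. (Proof: Appendix D.)*

Proposition 1 uses the high-probability half of (V). We do not claim it under marginal validity alone.

**Theorem 4 (The minimax calibration size).** *Let $\rho\le0.1$, $\varepsilon\le\varepsilon_0(\alpha_0)$ and $m\ge C\varepsilon^{-1}\log(1/\varepsilon)$. The least $n$ for which a $(\rho,\varepsilon)$-robust rule for $\Lambda$ exists satisfies*
$$c(\alpha_0)\,\frac{W_J(\Lambda)^3}{\rho^2\varepsilon^2}\ \le\ n^\star\ \le\ C\,\frac{W_J(\Lambda)^3}{\rho^2\varepsilon^2},$$
*where $C$ is absolute. If $m\varepsilon^2\le c(\alpha_0)$, the same bounds hold for trusting rules. (Proof: Appendix E.)*

**Corollary 1 (Which menus are expensive).** *The factor $W_J^3$ in Theorem 4 has the following values.*

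(i) *For $\Lambda=(0,1)$ it equals $(J+1)^3$.*

(ii) *For any $k$ levels it is at most $(\log_2k+6)^3$. For $\Lambda_k$ it is of order $(1+\min\{J,\log k\})^3$.*

(iii) *For a fixed menu of upper box dimension below one, such as $\{1-1/i:i\ge2\}$, it is bounded in $J$.*

(iv) *For every $\beta\in(0,3)$ there is a menu containing $\frac12$ for which it is of order $(J+1)^\beta$.*

*(Proof: Appendix E.)*

**Where trust starts to pay.** Suppose that $m,n\ge C\varepsilon^{-2}\log(1/\rho)$, and apply the pilot floor at every level. That is, deploy the larger of $\widetilde\tau(p)$ and the pilot's empirical $(p+\varepsilon/2)$-quantile, taken as $+\infty$ above level one. With a representative pilot, all three empirical distribution functions lie within $\varepsilon/8$ of $F$ with probability at least $1-\rho$. Both analysts then deploy the pilot's quantiles, whose coverage lies in $[p,p+\varepsilon]$. This is the argument of Anonymous (2026, Proposition 1), and it gives the last row of Table 1. By our Proposition 1, no robust rule obtains this saving.

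## 6 Conclusion

In the range of Theorem 4, one quantity determines the cost of identical thresholds up to constants: the weight of the menu at the pilot's resolution. Protection against a bad pilot costs a constant factor when the pilot is small, and it forces the factor $\rho^{-2}$ when the pilot is large. Rounding the curve as a whole can reduce the dependence on the number of levels from $k^2$ to $\log^3k$.

The limitations are that the results concern threshold rules, that both analysts share one population, and that the constants are large. Step 2 of Algorithm 1 takes time exponential in the size of the tree, and a rejected pilot yields uninformative sets. We do not determine the trusting cost when $m\varepsilon^2>c$.

# Appendix

**Conventions.** DKW denotes the inequality $\mathbb P(\|\widehat F-F\|_\infty>t)\le2e^{-2nt^2}$ (Massart, 1990).

The lower bounds use families
$$F_\theta(t)=t+\sum_{e\in E}\theta_e\varphi_e(t),\qquad t\in[0,1],\quad\theta\in[-b,b]^E.\tag{2}$$
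Here $E$ is finite, each $\varphi_e$ is continuous, piecewise linear and zero at $0$ and $1$, and $b$ is small enough that the density $f_\theta$ lies in $[\frac12,\frac32]$. Draw the $\theta_e$ independently from $\kappa_b$, draw the pilot from $F_\theta$, and put
$$\ell_e:=\partial_{\theta_e}\log\Big\{\prod_{e'}\kappa_b(\theta_{e'})\prod_{i\le m}f_\theta(Z_i)\Big\}.$$
The density $\kappa_b$ has Fisher information $\pi^2/b^2$. Given $\theta$, the terms $\varphi_e'(Z_i)/f_\theta(Z_i)$ are independent and centred. Hence
$$\mathbb E\ell_e^2\le\pi^2/b^2+2m\int(\varphi_e')^2.\tag{3}$$

## A Proof of Lemma 1

(i) Hölder's inequality gives $\sum_{I'}|I'|^{1/3}\nu(I')^{2/3}\le|I|^{1/3}\nu(I)^{2/3}$, where $I'$ runs over the children of $I$. So $1=T_0\ge T_1\ge\cdots$, and the running averages of this sequence are nonincreasing.

(ii) Given $\nu'$ on $\Lambda'$, move each atom by at most $2^{-d}$ into $\Lambda$, obtaining $\nu$. For $I$ of depth $j\le d$, the mass $\nu'(I)$ is at most the $\nu$-mass of $I$ and its two neighbours. Subadditivity of $t^{2/3}$ gives $T_j(\nu')\le3T_j(\nu)$.

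(iii) Working up from the leaves of $\mathcal T_d(\Lambda)$, define
$$c_I^{1/3}:=|I|^{1/3}+\sigma_I^{1/3},$$
where $\sigma_I$ is the sum of $c_{I'}$ over the children of $I$ in the tree. Among nonnegative $x_{I'}$ with sum $x$, the maximum of $\sum x_{I'}^{2/3}c_{I'}^{1/3}$ is $x^{2/3}\sigma_I^{1/3}$, by Hölder's inequality and its equality case. By induction, the largest contribution of the subtree at $I$ when $\nu(I)=x$ is $x^{2/3}c_I^{1/3}$. Thus $W_d^3=c_{[0,1]}$.

Give the root the budget $1$. A node with budget $B$ takes $\hat a_I:=B(|I|/c_I)^{1/3}$ and passes the budget $B-\hat a_I=B(\sigma_I/c_I)^{1/3}$ to each child. Path sums are then at most $1$. The sum of $|I'|/\hat a_{I'}^2$ over the subtree at $I$ equals $c_I/B^2$. This is clear at a leaf, and at an internal node it follows by induction from
$$\frac{|I|}{\hat a_I^2}+\frac{\sigma_I}{(B-\hat a_I)^2}=\frac{c_I^{2/3}(|I|^{1/3}+\sigma_I^{1/3})}{B^2}=\frac{c_I}{B^2}.\qquad\square$$

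## B Proof of Theorem 1

Theorem 3, whose proof does not use this one, applies with $\alpha_0=\frac14$. By taking $c$ small, we may therefore assume that $n\varepsilon^2$ exceeds any given absolute constant.

**Step 1: Independent shifts.** Let $p_i$ be the $i$th level. Let $\varphi_i$ equal $1$ within $1/(8k)$ of $p_i$, equal $0$ beyond distance $1/(4k)$, and be linear in between. The supports have disjoint interiors, and $\int(\varphi_i')^2=16k$. Use (2) with $b=1/(16k)$, and note that $\varepsilon\le b$.

Generate the calibration samples by applying $F_\theta^{-1}$ to uniform variables that are independent of $(\theta,Z,r)$. Let $U_i^A,U_i^B$ be the uniform order statistics of rank $\lceil p_i(n+1)\rceil$, and put $d_i:=U_i^A-U_i^B$. Let $\mathcal G$ be the event that $U_i^A$ and $U_i^B$ are within $\varepsilon$ of $p_i$ for all $i$. By DKW, $\mathbb P(\mathcal G)\ge0.99$.

On $\mathcal G$ the local cutoffs are $U_i^A-\theta_i$ and $U_i^B-\theta_i$. Also, $|F_\theta(\tau)-p_i|\le\varepsilon$ is equivalent to $|\tau-p_i+\theta_i|\le\varepsilon$.

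Condition on the pilot, the seed and the uniforms, and suppose that $\mathcal G$ holds. The pilot's likelihood factorizes, so the $\theta_i$ are independent, with continuously differentiable posterior densities $\mu_i$. Put $\gamma_i(t):=g_{p_i}(U_i^A-t,Z,r)$. At level $p_i$ the analysts deploy $\gamma_i(\theta_i)$ and $\gamma_i(\theta_i+d_i)$. Define
$$C_i:=\{t:\gamma_i(t)\ne\gamma_i(t+d_i)\},\qquad B_i:=\{t:|\gamma_i(t)-p_i+t|>\varepsilon\}.$$
The conditional mismatch probability is $1-\prod_i(1-\mu_i(C_i))$.

**Step 2: One level.** Almost surely on $\mathcal G$, we have $0<|d_i|\le2\varepsilon$. Choose an integer $N$ with $2\varepsilon<N|d_i|\le4\varepsilon$. For every $t$, at least one of the following holds: $t\in B_i$, or $t+Nd_i\in B_i$, or $t+jd_i\in C_i$ for some $0\le j<N$. Integrate this covering against
$$\inf_{|u|\le4\varepsilon}\mu_i(t+u)\ \ge\ \mu_i(t)-\int_{t-4\varepsilon}^{t+4\varepsilon}|\mu_i'|.$$
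This gives $1-8\varepsilon\int|\mu_i'|\le2\mu_i(B_i)+N\mu_i(C_i)$. Hence
$$\mu_i(C_i)\ge\frac{|d_i|}{4\varepsilon}(1-\xi_i)_+,\qquad\xi_i:=2\mu_i(B_i)+8\varepsilon\int|\mu_i'|.$$

**Step 3: Summing over levels.** Accuracy gives $\mathbb E[\mu_i(B_i)\mathbf 1_{\mathcal G}]\le0.2$. By (3), for small $c$,
$$8\varepsilon\,\mathbb E\int|\mu_i'|=8\varepsilon\,\mathbb E|\ell_i|\le8\sqrt{256\pi^2k^2h^2+32kh}\le0.01.$$
Markov's inequality now gives $\mathbb P(\mathcal G,\ \xi_i>0.82)\le\frac12$.

The ranks lie in $[n/5,4n/5]$, so Stirling's formula bounds the density of $U_i^A$ by an absolute multiple of $\sqrt n$. Thus $\mathbb P(|d_i|<c_1/\sqrt n)\le0.09$ for an absolute $c_1>0$.

For each $i$, therefore, with probability at least $0.4$ the event $\mathcal G$ holds and $\mu_i(C_i)\ge q:=c_1/(25\varepsilon\sqrt n)$. It follows that, with probability at least $\frac14$, this happens for at least $k/5$ indices. So $\rho\ge\frac14(1-e^{-kq/5})$. For $\rho\le\frac18$ this implies $kq\le40\rho$, which is the claim. $\square$

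## C Proof of Theorem 2

**Lemma 2 (Interpolation error of the pilot).** *Let the pilot be representative, and let $N=2^j\le M$ and $6/M\le t\le1$. Then*
$$\mathbb P(\|H-\Pi_jH\|_\infty>t)\le3N\exp(-\min\{NMt^2/144,\ Mt/24\}).$$

*Proof.* In law, $H(u)=X_{\lceil uM\rceil}/X_M$, where the $X_i$ are partial sums of independent standard exponentials. A centred standard exponential has moment generating function at most $e^{\lambda^2}$ for $|\lambda|\le\frac12$. Doob's inequality therefore gives
$$\mathbb P\big(\max_{l\le k}|X_l-l|>x\big)\le2\exp(-\min\{x^2/(4k),\,x/4\}),\qquad\mathbb P(X_M<M/2)\le e^{-M/16}.$$
Apply the first bound with $x=Mt/6\ge1$ to each of the $N$ blocks of $k=M/N$ summands. If $uM=i+v$, where $i$ starts a block and $0\le v\le k$, then
$$X_M\,(H-\Pi_jH)(u)=(X_{i+\lceil v\rceil}-X_i)-\tfrac vk(X_{i+k}-X_i).$$
Outside the exceptional events this is at most $2x+1\le Mt/2$ in absolute value, and $X_M\ge M/2$. A union bound finishes the proof. $\square$

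**Step 1: Consequences of acceptance.** Suppose that the analyst accepts the pilot, so that $R\le2$. Every tent in (1) that is nonzero at a point of $\Lambda^+$ belongs to $\mathcal T$. Also $|y_I-x_I|\le a_I$, and the $a_I$ sum to at most $2\eta$ along a path. With $R_1,R_2\le2$ we obtain
$$|\widetilde H(u)-\widehat H(u)|\le4\eta,\qquad|\widetilde H(u)-u|\le2\sqrt\varepsilon+4\eta\qquad(u\in\Lambda^+).\tag{4}$$

If $\tau(p)<+\infty$, then (4) gives $\widehat F(\tau(p))\ge p+\eta$. Since $n\eta\ge2$, this implies $\tau(p)\ge\widetilde\tau(p)$. It also implies $F(\tau(p))\ge p$ on the event
$$\mathcal E:=\{\|\widehat F-F\|_\infty\le\eta/4\},$$
which has probability at least $0.99$ by DKW. Both conclusions are trivial when $\tau(p)=+\infty$, and $u(p)$ is nondecreasing in $p$. This proves (i).

We next show that acceptance and $\mathcal E$ imply
$$F(\tau(p))\le p+\varepsilon\quad\text{for all }p\in\Lambda.\tag{5}$$
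This is trivial if $p+5\eta>1$. Otherwise let $u_-:=\max\{0,p-3\sqrt\varepsilon\}$ and $u_+:=\min\{1,p+3\sqrt\varepsilon\}$, so that $[u_-,u_+]\subseteq\Lambda^+$. We have $9\eta<\sqrt\varepsilon$, $\widetilde H(0)=0$ and $\widetilde H(1)=1$. With (4), these give $\widetilde H<p$ on $\Lambda^+\cap[0,u_-]$ and $\widetilde H(u_+)\ge p+5\eta$.

So $u(p)\in(u_-,u_+]$, and continuity gives $\widetilde H(u(p))=p+5\eta$. Then $\widehat F(\tau(p))\le p+9\eta$ by (4), and (5) follows.

**Step 2: The audits agree.** Fix any pilot. Replacing one calibration score changes $\widehat H$ by at most $1/n$ uniformly, and so changes $R_1$ and $R_2$ by at most $2/(n\eta)$. A score contributes to at most one increment $\widehat H[I]$ at each depth, and $a_I\ge\eta/K$. So $R_3$ changes by at most $K^3/(25n)$. This is also at most $2/(n\eta)$, because $K\le2\log_2(1/\varepsilon)+K_0$ and $\varepsilon_0$ is small.

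By the Efron–Stein inequality, $R$ and $R_3$ have variance at most $1/(n\eta^2)$. The audits differ only when $U$ falls between the two analysts' values of $R$. This has probability at most
$$\mathbb E|R^A-R^B|\le\sqrt2/(\eta\sqrt n).$$

**Step 3: The roundings agree.** Given coefficient vectors $x,x'$, the analysts select the same index in step 2 of the algorithm with probability $\int\min\{q_x,q_{x'}\}/\int\max\{q_x,q_{x'}\}$. They therefore disagree with probability at most
$$\int|q_x-q_{x'}|\le2\|\sqrt{q_x}-\sqrt{q_{x'}}\|_2\le2\|(x-x')\cdot\nabla\sqrt{q_0}\|_2=\pi\Big(\sum_I\frac{(x_I-x_I')^2}{a_I^2}\Big)^{1/2}.\tag{6}$$
The equality holds because the partial derivatives of $\sqrt{q_0}$ are orthogonal, with squared norms $\pi^2/(4a_I^2)$.

Each $x_I(\widehat H)$ is an average of $n$ i.i.d. variables in $\{0,\pm\frac12\}$ that are nonzero with probability $H[I]$. Hence $\mathbb E(x_I^A-x_I^B)^2\le H[I]/(2n)$. There are two cases, with the pilot still fixed.

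- If $\mathbb ER_3\le3$, then $\sum_IH[I]/a_I^2\le75W^3/\eta^2$. The expectation of (6) is then at most $\pi\sqrt{37.5}\,W^{3/2}/(\eta\sqrt n)$.
- If $\mathbb ER_3>3$, then by Chebyshev's inequality analyst $A$ accepts with probability at most $1/(n\eta^2)\le1/(\eta\sqrt n)$.

Two rejections give identical thresholds. Adding Step 2, the mismatch probability is at most $21W^{3/2}/(\eta\sqrt n)$ in both cases.

**Step 4: The enlarged tree.** Put $J':=\lfloor J/4\rfloor$. Since $2^J\le1/\varepsilon$, we have $2^{-J'}\ge\varepsilon^{1/4}\ge4\sqrt\varepsilon$. Lemma 1(i),(ii) give
$$W\le\max\Big\{1,\frac K{J'+1}\Big\}W_{J'}(\Lambda^+)\le12K_0\,W_J(\Lambda).$$
This completes (ii).

**Step 5: A representative pilot passes.** Apply Lemma 2 with $N=2^K$ and $t=\eta/2$. Since $N\le2^{K_0}\varepsilon^{-2}$ and $M>m/2$, the assumption on $m$ makes $3Ne^{-Mt/24}\le0.01$.

If $N=M$, the other exponent in Lemma 2 is at least $Mt/24$. Otherwise $N=2^{2J+K_0}$. Then $m\varepsilon^2=h>2^{-J-1}$ gives $NMt^2\ge2^{K_0/2}\sqrt N/1600$, so $3Ne^{-NMt^2/144}\le0.01$ when $K_0$ is large. We fix $K_0$ first, and then $\varepsilon_0$ and $C$.

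Thus $\|H-\Pi_KH\|_\infty\le\eta/2$ with probability at least $0.99$. Lemma 2 with $N=1$ gives $\|H-\mathrm{id}\|_\infty\le\sqrt\varepsilon/2$ with the same probability. Together with $\mathcal E$, these imply $R_1,R_2\le1$.

Averaging over the pilot, $\mathbb E\widehat H[I]=|I|$. Lemma 1(iii) then gives $\mathbb ER_3\le1/25$, so $\mathbb P(R_3>1)\le0.04$. With probability at least $0.93$, therefore, the pilot is accepted and $\mathcal E$ holds. Now (5) proves (iii). $\square$

## D Proofs of Theorem 3 and Proposition 1

**Proof mechanism.** For each possible output we build a bounded vector field on the parameter space, whose divergence is large wherever that output is accurate. Integration by parts charges this divergence either to changes in the likely output, which cause mismatches, or to the information in the prior and the pilot.

**Lemma 3 (A divergence inequality with a pilot).** *In (2), let the $\varphi_e'$ be orthogonal in $L^2[0,1]$, with $\int(\varphi_e')^2=2/w_e$ and $0<w_e\le1$. Consider a rule with finitely many outputs $y$. Let $\lambda_e>0$, and let $D_e(y,\theta)$ be Lipschitz in $\theta$ with $\partial_{\theta_e}D_e\ge\frac12$ almost everywhere. Call $y$ good for $\theta$ if $\sum_e\lambda_e|D_e(y,\theta)|\le2\varepsilon$.*

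*Suppose that for every $\theta$, with a representative pilot, the output is good with probability at least $0.8$ and the mismatch probability is at most $\rho\le0.1$. Then $\Gamma:=\sum_ew_e^{1/3}\lambda_e^{2/3}$ satisfies*
$$\frac{\Gamma^{3/2}}{64}\le20\rho\varepsilon\sqrt n+\varepsilon\sqrt{|E|\,(4m+\pi^2/b^2)}.\tag{7}$$

*Proof.* Let $P_y(\theta)$ be the probability of output $y$ given the pilot and the seed. It is a polynomial in $\theta$. For a fixed vector $V$, differentiating the likelihood of the calibration scores $S_i$ and applying Cauchy–Schwarz gives
$$|V\cdot\nabla P_y|=\Big|\mathbb E\Big[\big(\mathbf 1\{\text{output}=y\}-\tfrac12\big)\sum_{i\le n}\frac{\sum_eV_e\varphi_e'(S_i)}{f_\theta(S_i)}\Big]\Big|\le\Big(n\sum_e\frac{V_e^2}{w_e}\Big)^{1/2}.\tag{8}$$

*The field.* Put $s_e:=w_e^{1/3}\lambda_e^{2/3}/\Gamma$, so that $\sum_es_e=1$, and put $t_e:=4\varepsilon s_e/\lambda_e$. Let $V_e^y(\theta)$ be $s_e$ times the truncation of $D_e(y,\theta)$ to $[-t_e,t_e]$. Then
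$$\sum_e\frac{(V_e^y)^2}{w_e}\le16\varepsilon^2\sum_e\frac{s_e^4}{\lambda_e^2w_e}=\frac{16\varepsilon^2}{\Gamma^3}=:v^2.$$
Almost everywhere, $\operatorname{div}V^y\ge\frac12\sum_es_e\mathbf 1\{|D_e|<t_e\}\ge0$. If $y$ is good, then
$$\sum_es_e\mathbf 1\{|D_e|\ge t_e\}\le\sum_e\frac{\lambda_e|D_e|}{4\varepsilon}\le\frac12,$$
and so $\operatorname{div}V^y\ge\frac14$.

*The likely output.* Choose a continuously differentiable $\psi$ that equals $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$, with $0\le\psi'\le5$. At most one output has $P_y>\frac12$. Expectations below are over $\theta$, the pilot and the seed.

The conditional mismatch probability is $1-\sum_yP_y^2\ge1-\max_yP_y$. Hence
$$\mathbb P(\max_yP_y\le\tfrac34)\le4\rho.\tag{9}$$
The probability that some output is not good and has $P_y>\frac34$ is at most $\frac43\cdot0.2$. So with probability at least $1-0.4-\frac4{15}>\frac14$, some good output has $\psi(P_y)=1$. Therefore
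$$\mathbb E\sum_y\psi(P_y)\operatorname{div}V^y\ge\frac1{16}.$$

*Integration by parts.* Integrate by parts in each $\theta_e$ against the joint density of $\theta$ and the pilot, which vanishes on the boundary of the cube. The last expectation equals
$$-\mathbb E\sum_y\psi'(P_y)\,V^y\cdot\nabla P_y-\mathbb E\sum_y\psi(P_y)\sum_eV_e^y\ell_e.$$
The first sum has at most one nonzero term, and it vanishes outside the event in (9). By (8), it contributes at most $20\rho v\sqrt n$. By Cauchy–Schwarz and (3), the second contributes at most
$$v\Big(\sum_ew_e\mathbb E\ell_e^2\Big)^{1/2}\le v\sqrt{|E|(4m+\pi^2/b^2)}.$$
Substituting $v=4\varepsilon\Gamma^{-3/2}$ gives (7). $\square$

### Proof of Theorem 3

**Step 1: Finite outputs.** We use finitely many levels and a family (2) with $\|F_\theta-\mathrm{id}\|_\infty+\varepsilon\le\zeta$, for a radius $\zeta$ specified below. Clip $\tau(p)$ to $[0,1]$. Then replace it by the nearest point $y_p$ of a fixed finite $(\varepsilon/2)$-net of $[p-\zeta,p+\zeta]\cap[0,1]$.

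This creates no mismatch, and $|y_p-p|\le\zeta$ always holds. If $|F_\theta(\tau(p))-p|\le\varepsilon$, the clipped threshold already lies in that interval, so $|F_\theta(y_p)-p|\le2\varepsilon$.

**Step 2: One level.** Let $\varphi$ be the tent of height one and half-width $\alpha_0$ centred at $p_0$. Take $w=\alpha_0$, $b=\alpha_0/4$, $\zeta=\alpha_0/2$, $\lambda=1$ and $D=F_\theta(y_{p_0})-p_0$. Then $\partial_\theta D=\varphi(y_{p_0})\ge\frac12$. Lemma 3 gives
$$\frac{\sqrt{\alpha_0}}{64}\le20\rho\varepsilon\sqrt n+\sqrt{4h+16\pi^2h^2/\alpha_0^2}.$$
For $h\le c(\alpha_0)$, this yields $n\ge\alpha_0/(2560\rho\varepsilon)^2$.

Put $L:=\lfloor J/8\rfloor$, which is at least $1$ for small $h$, and put $W_*:=W_{2L+1}(\Lambda)$. Lemma 1(i) gives $W_J\le4W_*$. If $W_*<20$, the bound just proved suffices. Assume from now on that $W_*\ge20$, and let $\nu$ attain $W_*$.

**Step 3: The hard family.** Take $I\in\mathcal D_{2j}$ with $0\le j<L$, and let $I_1,\dots,I_4$ be its quarters in order. Attach two indices $e$ to $I$, both with $w_e:=|I|/4$:

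- $\varphi_e'=(\mathbf 1_{I_1}-\mathbf 1_{I_3})/w_e$, with $(I_e^+,I_e^-):=(I_2,I_4)$;
- $\varphi_e'=(\mathbf 1_{I_2}-\mathbf 1_{I_4})/w_e$, with $(I_e^+,I_e^-):=(I_3,I_1)$.

In each case $0\le\varphi_e\le1$, with $\varphi_e=1$ on $I_e^+$ and $\varphi_e=0$ on $I_e^-$, and $\int(\varphi_e')^2=2/w_e$. The derivatives are orthogonal. Indeed, those attached to one interval have disjoint supports and mean zero, and those attached to its ancestors are constant on it.

Set $\lambda_e:=\min\{\nu(I_e^+),\nu(I_e^-)\}$, and let $E$ consist of the indices with $\lambda_e>0$. Then $|E|\le4^L$. Take $b:=4^{-L}/(16L)$, so that
$$|f_\theta-1|\le b\sum_{j=1}^L4^j\le\tfrac12,\qquad\|F_\theta-\mathrm{id}\|_\infty\le2Lb=4^{-L}/8.$$
Since $4^L\le h^{-1/4}$, we have $\varepsilon\le4^{-L}/8$ for small $h$. Apply Step 1 to the levels in the support of $\nu$, with $\zeta:=4^{-L}/4$.

**Step 4: Accuracy bounds a weighted sum.** For an interval $I$ with $\nu(I)>0$, consider the errors $F_\theta(y_p)-p$ at the atoms $p$ of $\nu$ in $I$. Let $\operatorname{ran}(I)$ be their maximum minus their minimum, and let $\operatorname{mid}(I)$ be the average of these two extremes. Define
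$$D_e:=\operatorname{mid}(I_e^+)-\operatorname{mid}(I_e^-).$$
The error at $p$ is affine in $\theta_e$ with slope $\varphi_e(y_p)$. Since $|y_p-p|\le w_e/4$, this slope is at least $\frac34$ for $p\in I_e^+$ and at most $\frac14$ for $p\in I_e^-$. Thus $D_e$ is Lipschitz and $\partial_{\theta_e}D_e\ge\frac12$ almost everywhere.

Let $e$ be attached to $I$. Comparing the largest error in one of its two quarters with the smallest in the other gives
$$\operatorname{ran}(I)\ge\tfrac12\{\operatorname{ran}(I_e^+)+\operatorname{ran}(I_e^-)\}+|D_e|.$$
No quarter has a larger range than $I$. Omitting quarters of zero mass, we obtain
$$\sum_{i=1}^4\nu(I_i)\{\operatorname{ran}(I)-\operatorname{ran}(I_i)\}\ge2\sum_{e\text{ attached to }I}\lambda_e|D_e|.$$
Summed over $I$, the left side telescopes and is at most $\operatorname{ran}([0,1])$. For an accurate output this is at most $4\varepsilon$ by Step 1. Hence $\sum_e\lambda_e|D_e|\le2\varepsilon$, so accurate outputs are good.

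**Step 5: The lighter quarters carry the weight.** In each pair $(I_e^+,I_e^-)$, designate a quarter of smaller mass as light and the other as heavy. The light quarters contribute exactly $\Gamma$ to $\Sigma:=\sum_{j=0}^LT_{2j}(\nu)$. By concavity, the two heavy quarters of $I$ contribute at most
$$(|I|/4)^{1/3}\,2^{1/3}\nu(I)^{2/3}=2^{-1/3}|I|^{1/3}\nu(I)^{2/3}.$$
Thus $\Sigma\le1+\Gamma+2^{-1/3}\Sigma$, which gives $\Sigma\le5(1+\Gamma)$. Monotonicity of $T_j$ gives $W_*\le2\Sigma$. Therefore $\Gamma\ge W_*/20\ge1$.

**Step 6: The pilot term.** Using $L^2\le4^L\le h^{-1/4}$, for small $h$ we have
$$\varepsilon^2|E|(4m+\pi^2/b^2)\le4h^{3/4}+256\pi^2h\le128^{-2}.$$
Now (7) gives $n\ge\Gamma^3/(2560\rho\varepsilon)^2$, and $\Gamma\ge W_J/80$. $\square$

### Proof of Proposition 1

This is the replicable-coin argument (Impagliazzo et al., 2022; Anonymous, 2026, Theorem 4), with the pilot absorbed into the seed.

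Draw the pilot from the uniform law. Let the analysts' law be $F_\theta=\mathrm{id}-\theta\varphi$ for $0\le\theta\le2\varepsilon$, where $\varphi$ is the tent of Step 2. Put
$$g(\theta):=\mathbb P_\theta\{\tau(p_0)\le p_0+\varepsilon\mid Z,r\}.$$
By (E), $\mathbb Eg(0)\ge0.9$. Since $F_{2\varepsilon}(p_0+\varepsilon)<p_0$, requirement (V) gives $\mathbb Eg(2\varepsilon)\le0.1$. By (I), $\mathbb E[2g(\theta)(1-g(\theta))]\le\rho$ for every $\theta$. By (8), $|g'|\le\sqrt{n/\alpha_0}$.

Let $\chi(x):=3x^2-2x^3$. On $[0,1]$ it satisfies $\chi'(x)=6x(1-x)$, $\chi(x)\le9x/8$ and $1-\chi(x)=\chi(1-x)$. Hence
$$\frac34\le\mathbb E\chi(g(0))-\mathbb E\chi(g(2\varepsilon))\le2\varepsilon\cdot3\rho\sqrt{n/\alpha_0}.\qquad\square$$

## E Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Theorem 2 gives the upper bound, for robust and hence for trusting rules. In the stated range $h=m\varepsilon^2$. If $h\le c(\alpha_0)$, Theorem 3 gives the lower bound for both classes. Otherwise $W_J\le J+1$ is bounded in terms of $\alpha_0$, and Proposition 1 gives the lower bound for robust rules. $\square$

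*Proof of Corollary 1.* Let $v_j$ be the total length of the intervals of $\mathcal D_j$ that meet $\Lambda$. By Hölder's inequality, $T_j(\nu)\le v_j^{1/3}$, with equality when $\nu$ gives these intervals equal masses.

(i) Put equal mass in every interval of $\mathcal D_J$.

(ii) For the upper bound, sum $v_j^{1/3}\le\min\{1,k2^{-j}\}^{1/3}$. For the lower bound, let $\nu$ be uniform on $\Lambda_k$ and let $2\le j\le\log_2(2k)$. Each $I\in\mathcal D_j$ inside $[\frac14,\frac34]$ contains at least $\lfloor2k|I|\rfloor\ge k|I|$ levels. So $T_j(\nu)\ge\frac12$.

(iii) Here $v_j$ decays geometrically.

(iv) Choose $P\subseteq\{2,3,\dots\}$ with $|P\cap[1,j]|=(3-\beta)\log_2(j+1)+O(1)$. Let $\Lambda$ consist of the dyadic rationals in $(0,1)$ whose finite binary expansion vanishes at the positions in $P$. Then $v_j=2^{-|P\cap[1,j]|}\asymp(j+1)^{\beta-3}$. Equal masses on the intervals of $\mathcal D_J$ that meet $\Lambda$ give equal masses at every smaller depth. Hence $W_J=\sum_{j\le J}v_j^{1/3}\asymp(J+1)^{\beta/3}$. $\square$
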